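# The Price of Hard-Wiring Multiple-Cable Chargers at Public Parking Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-output-multiple-cable (SOMC) charger ties each parked electric vehicle (EV) to one power output for its whole stay. We ask how much a facility with $M\ge2$ such chargers, each with $C\ge2$ cables, loses against a pooled facility whose $M$ outputs can reach all $MC$ spots. We assume that requests are known in advance, every EV can draw a full output, and procurement costs are convex. We prove that the worst-case ratio of optimal social welfare is below $4$ for every $C$ and tends to exactly $3-2/M$ as $C$ grows. With no limit on cables or spots, the known ratio is $2-1/M$. The main tool is a random assignment of EVs to chargers that never double-books an output and is unlikely to place any given set of EVs together. We also bound the number of chargers needed to reproduce a pooled plan in full. At most $4M-2$ are ever needed, and $3M-2-\lfloor(2M-2)/C\rfloor$ can be necessary. For a plan with $N$ EVs, $(3+\varepsilon)M$ suffice when $C>2(1+1/\varepsilon)^2\ln N$.

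## Notation

| Symbol | Meaning |
|---|---|
| $I_n=\{t_n^-,\dots,t_n^+\}$ | Stay of EV $n$ |
| $h_n,\ v_n$ | Energy request and valuation of EV $n$ |
| $N$ | Number of EVs admitted by a plan |
| $E$ | Energy that one output delivers in one slot |
| $e_n(t),\ y(t)$ | Energy delivered to EV $n$, and total load, in slot $t$ |
| $f_t(\cdot)$ | Procurement cost in slot $t$ |
| $M,\ K$ | Outputs and spots of the pooled facility |
| $M',\ C$ | Chargers and cables per charger of the wired facility |
| $D$ | The number $2M-2$ |
| $r$ | Number of chargers beyond $D$ |
| $W_{\rm pool},\ W_{\rm wire}$ | Optimal welfare of the two facilities |
| $\rho(M,C)$ | Price of hard-wiring |

## I. Introduction

An EV usually stays parked for longer than it needs to charge. SOMC electric vehicle supply equipment (EVSE) exploits this by sharing one output among several cables. Zhang et al. [2] study the planning of stations with this hardware. Tucker and Alizadeh [1] design an online mechanism that gives each admitted EV an irrevocable spot at one SOMC EVSE, and they size the facility by simulation. Other work, such as [3], describes a facility by one aggregate power limit per time slot.

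These two descriptions differ. Under an aggregate limit, any idle output can help any parked EV. Under SOMC wiring, an idle output can help only the EVs on its own cables. The relaxation used in [1] does not see this restriction, since it may divide an EV evenly among all EVSEs. We ask how much the wiring itself costs, even for an operator who knows every request in advance.

The closest earlier work concerns migration in preemptive scheduling. Kalyanasundaram and Pruhs [4] showed that jobs feasible on $M$ machines with migration are feasible on $6M-5$ machines without it. Megow and Zondervan [5] recently obtained the optimal bound $2M-1$. It follows that forbidding migration on $M$ machines loses at most a factor $2-1/M$ in total value, which is tight by an example of Koren, Dar and Amir [6]. Paper [7] treats machines that are not identical. In all of these results, any number of jobs may wait at one machine. Limits on the number of jobs per machine have been studied without time windows; see [8]. A cable, however, is occupied throughout a stay, including the time before charging starts and after it ends. We know of no earlier constant bound under this constraint.

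For $M,C\ge2$, in the offline model of Section II, our contributions are as follows.

1. The worst-case welfare ratio is at least $1+2(1-1/M)(1-1/C)$ and at most $4-2/M$. For each $M$ it tends to $3-2/M$ as $C\to\infty$. The upper bounds allow solar generation and transformer limits, and they do not depend on the horizon or the number of EVs.
2. For every $r\ge M$, migration can be eliminated on $2M-2+r$ machines by a random assignment under which any $s$ given jobs share a machine with probability at most $r^{1-s}$.
3. Every pooled plan on $M$ outputs and $MC$ spots can be reproduced on $4M-2$ SOMC EVSEs. When $C$ is large compared with $\ln N$, the constant $4$ improves to nearly $3$, which is best possible. When all stays contain a common slot, we find the exact worst-case number.

Conflict graphs and the shrinking of time windows come from [4], [5]. Our notion of a spread coloring is modeled on the spread distributions of [9]. We also use Ryser's exchange argument [10], a tail bound in the style of [11], and a layering of intervals from busy-time scheduling [12]–[14].

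Section II gives the model. Section III constructs the assignments and proves their guarantees. Section IV presents a worst-case instance and derives the bounds on the price of hard-wiring.

## II. System Model

### A. Facility Structure and User Characteristics

Time is divided into slots $1,\dots,T$. EV $n$ has a stay $I_n$, a positive integer request $h_n$, and a value $v_n\ge0$. One output delivers up to $E$ units per slot, where $E$ is a positive integer.

A *plan* admits a set of EVs. For each admitted EV it chooses amounts $e_n(t)\in\{0,\dots,E\}$ that vanish outside $I_n$ and sum to $h_n$. Its load is $y(t)=\sum_n e_n(t)$.

- A plan is *$(M,K)$-pooled* if in every slot $y(t)\le ME$ and at most $K$ admitted EVs are parked.
- A plan is *$(M',C)$-wired* if its EVs can be assigned to $M'$ EVSEs so that, in every slot, each EVSE delivers at most $E$ units and has at most $C$ EVs parked.

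An EV counts as parked throughout $I_n$. We consider one facility, since with several facilities the constructions apply to each separately.

### B. Offline Problem Formulation

The social welfare of a plan is
$$\sum_{n\text{ admitted}}v_n-\sum_t f_t(y(t)),$$
where each $f_t:[0,\infty)\to[0,\infty]$ is convex with $f_t(0)=0$. This includes the cost in [1], which is zero up to the available solar energy, linear up to the transformer limit, and infinite beyond it.

Let $W_{\rm pool}(M,K)$ and $W_{\rm wire}(M',C)$ be the largest welfare of a pooled and of a wired plan. The *price of hard-wiring* is
$$\rho(M,C)=\sup\frac{W_{\rm pool}(M,MC)}{W_{\rm wire}(M,C)},$$
where the supremum is over all instances with a positive numerator. A wired plan *reproduces* a pooled plan if it admits the same EVs and has the same load in every slot.

Nothing is lost when $M=1$ or $C=1$. From now on $M,C\ge2$, $K\ge2M-1$, and $D=2M-2$.

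**Lemma 1.** *Consider a plan with finite welfare $W$. Suppose that a random subset of its EVs, charged as in the plan, is always $(M',C)$-wired and contains each EV with probability at least $p>0$. Then $W_{\rm wire}(M',C)\ge pW$.*

*Proof.* Discard further EVs independently so that each remains with probability exactly $p$. The remaining load satisfies $y'(t)\le y(t)$ and $\mathbb E\,y'(t)=p\,y(t)$. When $y(t)>0$, convexity gives $f_t(y'(t))\le \frac{y'(t)}{y(t)}f_t(y(t))$. Hence the expected welfare is at least $pW$. ∎

### C. Schedules, Rearrangements, and Conflicts

Cut each slot into $E$ *steps*. Given a pooled plan, list the units delivered in a slot EV by EV and deal them cyclically to its steps, as in [15]. Each EV then receives at most one unit per step, and at most $M$ EVs charge in any step.

This gives a *schedule*: a nonempty finite set $\sigma_n$ of steps for each EV. The load of a step is the number of EVs charging in it. The *span* of EV $n$ is the interval from its first step to its last. The EV is *paused* in the steps of its span that lie outside $\sigma_n$. A step is *clear* if no EV is paused in it.

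A *rearrangement* is a schedule that gives each EV the same number of steps, all inside its old span, and preserves the load of every step. A rearrangement of a rearrangement is again a rearrangement. Since spans lie inside stays, every rearrangement yields a plan with the same EVs and the same load.

The *conflict graph* joins two EVs if they charge in a common step. A proper coloring of it is an assignment to EVSEs that respects the output limits. It may still violate the cable limits.

## III. Randomized Assignment Mechanism

### A. Spread Assignments

Fix an integer $r\ge M$. Call a graph *spreadable* if it has a random proper coloring with $D+r$ colors such that
$$\Pr[S\text{ is monochromatic}]\le r^{1-|S|}\tag{1}$$
for every nonempty vertex set $S$. The graph with no vertices is spreadable, and so is every subgraph of a spreadable graph.

**Lemma 2.**

*(a) Let $Z$ be a clique of $G$ with $|Z|\le r$ and with at most $D$ neighbors outside $Z$ in total. If $G-Z$ is spreadable, so is $G$.*

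*(b) Let $G_1,G_2$ be spreadable graphs whose common vertices form a clique $Q$ in both, with $|Q|\le D$. Then $G_1\cup G_2$ is spreadable.*

*Proof.* (a) Color $G-Z$. At least $r$ colors are absent from the neighbors of $Z$. Color $Z$ by a uniformly random injection into these colors. A monochromatic set contains at most one vertex of $Z$. Given the coloring of $G-Z$, that vertex takes any particular color with probability at most $1/r$. This proves (1).

(b) Draw colorings $\chi_1,\chi_2$ independently. Choose uniformly a permutation $\pi$ of the colors such that $\pi\circ\chi_2=\chi_1$ on $Q$. Use $\chi_1$ on $G_1$ and $\pi\circ\chi_2$ on $G_2$.

Sets contained in one of the two graphs satisfy (1). For any other $S$, both $S_1=S\cap V(G_1)$ and $S_2=S\setminus S_1$ are nonempty. Condition on a value of $\chi_1$ that gives all of $S_1$ one color $a$.

- Suppose that $a=\chi_1(x)$ for some $x\in Q$. Then $S_2\cup\{x\}$ must be monochromatic under $\chi_2$. This has probability at most $r^{-|S_2|}$.
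- Otherwise, $\chi_2$ must give all of $S_2$ one color that it does not use on $Q$, and $\pi$ must send that color to $a$. This has probability at most $r^{1-|S_2|}/(D+r-|Q|)\le r^{-|S_2|}$.

Multiplying by $r^{1-|S_1|}$ gives (1). ∎

The next operation adds several long-staying EVs at once. Let the vertices of a graph $H$ carry intervals of steps, such that adjacent vertices have intersecting intervals. Take steps $t_1<\dots<t_p$, and suppose that the vertices whose intervals contain $t_i$ form a clique $Q_i$. To *thread* a new set $Z$ through these steps is to add $Z$ as a clique and join it completely to every $Q_i$.

**Lemma 3.** *Threading preserves spreadability if $|Z|\le r$, every $|Q_i\cup Q_{i+1}|\le D$, and every $|Q_i|+|Z|\le D$.*

*Proof.* Put $t_0=-\infty$ and $t_{p+1}=\infty$. For $0\le i\le p$, let $G_i$ be induced by $Z$ and the vertices whose intervals meet $[t_i,t_{i+1}]$. An interval that meets this range and contains one of $t_1,\dots,t_p$ must contain $t_i$ or $t_{i+1}$. Thus $Z$ has at most $D$ outside neighbors in $G_i$, and Lemma 2(a) shows that $G_i$ is spreadable.

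Every edge lies in some $G_i$. The graphs $G_0\cup\dots\cup G_{i-1}$ and $G_i$ share exactly the clique $Q_i\cup Z$. Apply Lemma 2(b) for $i=1,\dots,p$. ∎

In our application $|Q_i|\le M-1$, so Lemma 3 threads up to $M-1$ EVs directly. To handle $M$ EVs, we first redistribute their charging.

**Lemma 4.** *Let $q\ge2$ EVs use arbitrary, possibly empty, subsets of a finite set of steps. Suppose that step $t$ is used by $c(t)\le q-1$ of them. The subsets can be changed, keeping their sizes and all counts $c(t)$, so that the following holds for some $j\in\{1,\dots,q-1\}$. There are $j$ "inner" EVs such that every other EV uses only steps with $c(t)\ge j$. If $j=1$, some other EV shares no step with the inner EV.*

*Proof.* We use induction on $q$. For $q=2$, take $j=1$.

Let $q\ge3$, and let $u$ be an EV with the fewest steps, say $w$. Suppose that $u$ uses $t$ but not $t'$, where $c(t')>c(t)$. Then some EV uses $t'$ but not $t$, and the two can trade these steps. Each trade increases the sum of $c$ over the steps of $u$. We may therefore assume that $u$ uses $w$ steps with the largest counts.

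If all steps of $u$ have count $q-1$, take $j=q-1$ and let all other EVs be inner. Otherwise $u$ uses every step of count $q-1$. Removing $u$ then leaves $q-1$ EVs with counts $c'(t)\le q-2$, and induction gives a value $j\le q-2$ and $j$ inner EVs.

At least one of these $q-1$ EVs is not inner. It uses at least $w$ steps, all with $c(t)\ge c'(t)\ge j$. Hence all steps of $u$ also have $c(t)\ge j$, and the same inner EVs work. ∎

**Proposition 1.** *Let $r\ge M\ge2$. Every schedule of load at most $M$ has a rearrangement whose conflict graph is spreadable with $2M-2+r$ colors.*

*Proof.* We use induction on $\sum_n|\sigma_n|$, starting from the empty schedule. Replace the schedule by a rearrangement of least total span length. Let $s$ and $e$ be the first and last steps in use.

*Step 1: Two reductions.* If an EV has only one step, remove it, apply induction, and put it back. It has at most $M-1$ neighbors, so Lemma 2(a) applies.

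Suppose next that some step $t$ with $s<t<e$ is clear. Let $Q$ be the set of EVs charging in $t$. Apply induction to the part of the schedule in $[s,t]$ and to the part in $[t,e]$. The EVs common to the two parts are exactly those of $Q$. In each part, only these EVs have spans containing $t$, and the load at $t$ is $|Q|$. So they all still charge in $t$ after rearranging. The two rearrangements therefore combine into a rearrangement of the whole schedule. Since $|Q|\le M\le D$, Lemma 2(b) applies.

We may now assume that every EV has at least two steps and that no step strictly between $s$ and $e$ is clear.

*Step 2: A set of EVs that charge at both ends.* Draw an arc $n\to n'$ if $n$ charges in some step in which $n'$ is paused. Let $Z$ be a strongly connected component that no arc leaves. We claim that the first and last steps of every $z\in Z$ are clear.

Suppose that $n'$ is paused in such a step $t$. Then $n'\in Z$, so the arc $z\to n'$ lies on a simple directed cycle. For each arc of the cycle choose a step that witnesses it, choosing $t$ for $z\to n'$. Transfer each chosen step from the tail of its arc to the head. Every EV on the cycle loses one step and gains a step in which it was paused. The result is a rearrangement in which the span of $z$ no longer contains $t$. This contradicts minimality and proves the claim.

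Hence every EV of $Z$ charges in both $s$ and $e$. In particular, $|Z|\le M$.

*Step 3: The other EVs.* Let $c(t)$ be the number of EVs of $Z$ charging in step $t$, and let $F=\{t:c(t)\ge1\}$. For $t\in F$, let $Q_t$ be the set of EVs outside $Z$ whose spans contain $t$. No arc leaves $Z$, so all of them charge in $t$. Therefore
$$|Q_t|\le M-c(t)\le M-1.\tag{2}$$

Apply induction to the EVs outside $Z$, and let $H$ be the resulting spreadable conflict graph. Give each vertex its span from before this last rearrangement. As in Step 1, all EVs of $Q_t$ still charge in $t$, so $Q_t$ is a clique of $H$.

If $|Z|\le M-1$, thread $Z$ through $F$. By (2) and Lemma 3 the result is spreadable, and it contains the conflict graph.

*Step 4: The case $|Z|=M$.* Now $Q_s=Q_e=\emptyset$. Also $c(t)\le M-1$ for $s<t<e$, since otherwise $t$ would be clear. Apply Lemma 4 to the EVs of $Z$ on these interior steps. This is a rearrangement, and it changes neither $c$ nor $F$. Let $Z_1$ be the set of $j$ inner EVs.

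Suppose that $j\ge2$. First thread $Z_1$ through $F$, which is allowed because $j\le M-1$. Give the new vertices the interval $[s,e]$. Then thread $Z\setminus Z_1$ through the steps with $c(t)\ge j$. The cliques at these steps are $Q_t\cup Z_1$, with $|Q_t|\le M-j$. The union of two such cliques has at most $2M-j\le D$ vertices. The same is true of one such clique together with $Z\setminus Z_1$. By Lemma 3 the result is spreadable, and it contains the conflict graph.

Suppose that $j=1$. Then two EVs $z,u\in Z$ share no interior step. Redistribute their interior steps between them so that $z$ receives the earliest ones. Let $\tau$ be the last interior step of $z$, or let $\tau=s$ if there is none. Build two spreadable graphs by Lemma 3:

- For $G_1$, restrict $H$ to the intervals meeting $[s,\tau]$, and thread $Z\setminus\{u\}$ through $F\cap[s,\tau]$.
- For $G_2$, restrict $H$ to the intervals meeting $[\tau,e]$, and thread $Z\setminus\{z\}$ through $F\cap[\tau,e]$.

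Add $u$ to $G_1$ with neighborhood $Q_\tau\cup(Z\setminus\{u\})$. This set has at most $D$ vertices, so Lemma 2(a) applies. The two graphs now share exactly the clique $Q_\tau\cup(Z\setminus\{z\})$, which also has at most $D$ vertices. Their union is spreadable by Lemma 2(b).

After $\tau$, EV $z$ charges only in $e$. Before $\tau$, EV $u$ can charge only in $s$. In those two steps only EVs of $Z$ charge, so the union contains the conflict graph. ∎

### B. Proposed Algorithm and Performance Guarantees

Inequality (1) holds for all sets of EVs. It therefore also controls EVs that are waiting to start or have finished, which the conflict graph does not record. The following algorithm uses this to respect the cable limits.

> **Algorithm 1: SpreadNPark**
>
> **Input:** an $(M,K)$-pooled plan, $r\ge M$, $C$, and $\theta\in(0,1]$.
>
> 1. Take the rearrangement of Proposition 1 and draw its random assignment to $2M-2+r$ EVSEs.
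> 2. Mark each EV independently with probability $\theta$.
> 3. For each EV $n$, let $X_n$ count the other marked EVs that have the same EVSE and whose stays contain $t_n^-$.
> 4. Admit $n$ if it is marked and $X_n<C$.
> 5. Charge the admitted EVs as in the rearrangement.

**Proposition 2.** *Algorithm 1 returns a $(2M-2+r,C)$-wired plan. If $\theta K\le(1-\delta)rC$ with $0<\delta<1$, it admits each EV of the pooled plan with probability at least $\theta\,(1-e^{-C\delta^2/2})$.*

*Proof.* The output limits hold because the coloring is proper. Among the admitted EVs parked at one EVSE in one slot, let $n$ be one that arrived last. All the others are counted by $X_n<C$, so the cable limit holds.

Fix $n$. There are at most $K$ other EVs whose stays contain $t_n^-$. For a set $S$ of these, inequality (1) applied to $S\cup\{n\}$ shows that all of $S$ is counted by $X_n$ with probability at most $(\theta/r)^{|S|}$. Expanding over subsets gives, for $x\ge0$,
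$$\mathbb E\,(1+x)^{X_n}\le(1+x\theta/r)^K\le e^{x(1-\delta)C}.$$
Take $1+x=1/(1-\delta)$. By Markov's inequality,
$$\Pr[X_n\ge C]\le e^{\delta C}(1-\delta)^C\le e^{-C\delta^2/2}.$$
The mark of $n$ is independent of $X_n$, which completes the proof. ∎

**Corollary 2.1.** *Let $r\ge M$. An $(M,K)$-pooled plan with $N$ EVs can be reproduced on $2M-2+r$ EVSEs whenever*
$$C>\frac Kr+\sqrt{\frac{2K\ln N}{r}}+2\ln N.$$
*If $K=MC$, $\varepsilon>0$ and $C>2(1+1/\varepsilon)^2\ln N$, it can be reproduced on at most $(3+\varepsilon)M$ EVSEs.*

*Proof.* Take $\theta=1$ and $\delta=1-K/(rC)$. If $C\delta^2/2>\ln N$, a union bound shows that some outcome admits every EV. This condition reads $(C-K/r)^2>2C\ln N$, and solving the quadratic shows that the first hypothesis implies it. For the second statement take $r=M+\lceil\varepsilon M\rceil$, which gives $\delta\ge\varepsilon/(1+\varepsilon)$. ∎

For small $C$ we use a deterministic construction. It starts from the coloring theorem of Megow and Zondervan, which we now state. Order the EVs by their last steps, breaking ties by index, and write $n\prec n'$ for this order.

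- A *priority swap* consists of EVs $n\prec n'$ and steps $t<t'$, where the first step of $n$ is at most $t$. Of the two EVs, only $n'$ charges in $t$ and only $n$ charges in $t'$.
- A *delay swap* consists of EVs $n,n'$ such that $n$ is paused in the first step of $n'$, and $n$ charges in some step in which $n'$ is paused.

By [5, Theorem 10], a schedule of load at most $M$ with neither kind of swap has a $(2M-1)$-colorable conflict graph.

The argument of [5, Section 4] gives a rearrangement with neither swap, as follows. First minimize the total span length. This excludes delay swaps and fixes all spans under further rearrangement. Then minimize $\sum_n w_n\sum_{t\in\sigma_n}t$, where the weights $w_n$ strictly decrease along $\prec$. Trading the two steps of a priority swap would stay inside the spans and decrease this sum.

**Proposition 3.** *Every $(M,K)$-pooled plan can be reproduced on*
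$$2M-1+\left\lfloor\frac{K-2M+1}{\lfloor C/2\rfloor}\right\rfloor\tag{3}$$
*EVSEs with $C$ cables each. For $K=MC$ this number is at most $4M-2$.*

*Proof.* Take the rearrangement and the $2M-1$ color classes just described. Put $b=\lfloor C/2\rfloor$, and let $d_i(t)$ be the number of EVs of class $i$ parked in slot $t$.

In class $i$, choose an inclusion-minimal set of stays that covers every slot $t$ at least $\min\{d_i(t),b\}$ times. Call this set a *layer*. Suppose that more than $2b$ of its stays contain one slot. One of them is then neither among the $b$ earliest to start nor among the $b$ latest to end. All its slots are covered $b$ times by the others, which contradicts minimality. So a layer needs at most $2b\le C$ cables.

Remove the layer and repeat with the remaining stays. At most $\lceil d_i(t)/b\rceil$ of the resulting layers are present in slot $t$.

Split the slots covered by each layer into maximal runs of consecutive slots. One EVSE can serve the EVs of that layer within a run, and it is needed only during the run. Runs are intervals, so assigning them greedily by starting time uses only as many EVSEs as the largest number of runs through one slot. That number is at most
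$$\max_t\sum_{i=1}^{2M-1}\frac{d_i(t)+b-1}{b}\le2M-1+\frac{K-2M+1}{b}.$$
This proves (3). For $K=MC$, the inequality $b\ge(C-1)/2$ bounds the last fraction by $2M-2(M-1)/(C-1)<2M$. ∎

**Corollary 3.1.** *If all stays contain a common slot, then $2M-2+\lceil(K-2M+2)/C\rceil$ EVSEs suffice.*

*Proof.* There are at most $K$ EVs. Cut each color class into as few groups of at most $C$ EVs as possible. The same count gives at most $2M-1+\lfloor(K-2M+1)/C\rfloor$ groups, which equals the stated number. ∎

## IV. Worst-Case Evaluation

### A. The Case of Morning, Evening, and Midday Users

The following instance forces $2M-2$ EVSEs to leave all but one of their cables unused while the facility is full.

**Proposition 4.** *There is an instance with $K$ EVs, zero procurement cost, and a slot common to all stays, with the following properties. An $(M,K)$-pooled plan admits every EV. A wired plan that admits every EV needs at least $2M-2+\lceil(K-2M+2)/C\rceil$ EVSEs. Moreover, for every $M'$,*
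$$W_{\rm pool}(M,K)=(2M-2)(C-1)+K,\qquad W_{\rm wire}(M',C)\le M'C.$$

*Proof.* Put $k=K-2M+2$, $R_i=M(2^i-1)$ for $0\le i\le k$, and $R=R_k$. The horizon consists of $2M-1$ central slots with a flank of $R$ slots on each side. Requests are given in multiples of $E$.

- There are $M-1$ *morning* EVs. Each stays for the left flank and the center, requests $R+M$, and has value $C$.
- There are $M-1$ *evening* EVs. Each stays for the center and the right flank, requests $R+M$, and has value $C$.
- There are $k$ *midday* EVs. The $i$th stays for the center and the nearest $R_i$ slots on each side, requests $2(R_i-R_{i-1})$, and has value $1$.

In the pooled plan, each morning or evening EV charges throughout its flank and in $M$ central slots. Dealing these central slots cyclically uses at most $M$ outputs. Midday EV $i$ charges at distances $R_{i-1}+1,\dots,R_i$ from the center, on both sides. Each flank slot then uses exactly $M$ outputs.

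Two EVs cannot share an EVSE if their total request exceeds the length of the union of their stays. Any two of the morning and evening EVs request $2R+2M$, while the horizon has $2R+2M-1$ slots. Since $R_i=2R_{i-1}+M$, a morning or evening EV and midday EV $i$ together request
$$R+M+2(R_i-R_{i-1})=R+R_i+2M.$$
Their stays cover only $R+R_i+2M-1$ slots.

Thus each morning or evening EV needs an EVSE to itself. Any other EVSE holds at most $C$ midday EVs, because all stays contain the center. This gives the count, and it shows that no EVSE earns more than $C$. ∎

Corollary 3.1 is therefore exact. Also, $2M-2+r$ EVSEs may need $(K-2M+2)/r$ cables each. So the leading term of Corollary 2.1 is optimal for fixed $M$ and $r\ge M$ as $K$ grows.

The horizon above is exponential in $K$. For the count of EVSEs, fewer than $2K$ slots suffice if the transformer limits the load to $ME$. Take $R_i=i$ instead, and add $M$ to the request of the first midday EV, to be served in the center. Serving everyone now requires load $ME$ in every slot. Working inward from both ends, each slot at distance $i$ must be used at full rate by midday EV $i$ and the $M-1$ EVs of that flank. Hence the same pairs remain unable to share an EVSE.

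### B. Comparison with the Pooled Facility

Put $\eta_C=\big(1-\sqrt{(\ln C)/C}\big)\big(1-1/\sqrt C\big)$, which tends to $1$ as $C$ grows.

**Proposition 5.** *For all $M,C\ge2$,*
$$1+2\Big(1-\frac1M\Big)\Big(1-\frac1C\Big)\ \le\ \rho(M,C)\ \le\ \min\Big\{4-\frac2M,\ \frac{3-2/M}{\eta_C}\Big\}.$$
*In particular,*
$$\lim_{C\to\infty}\rho(M,C)=3-\frac2M.$$
*More generally, for $1\le M'\le3M-2$, the infimum of $W_{\rm wire}(M',C)/W_{\rm pool}(M,MC)$ over instances tends to $M'/(3M-2)$ as $C\to\infty$.*

*Proof.* Run Algorithm 1 on an optimal pooled plan, with $K=MC$, $r=M$, $\delta=\sqrt{(\ln C)/C}$ and $\theta=1-\delta$. By Proposition 2 it uses $3M-2$ EVSEs and admits each EV with probability at least $\eta_C$. Keep $M'$ of these EVSEs, chosen uniformly and independently of the algorithm. Lemma 1, applied to the rearranged plan, gives
$$W_{\rm wire}(M',C)\ge\frac{\eta_C\,M'}{3M-2}\,W_{\rm pool}(M,MC).$$
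Keeping $M'$ of the $4M-2$ EVSEs of Proposition 3 gives the factor $M'/(4M-2)$ in the same way.

In the other direction, Proposition 4 with $K=MC$ gives an instance with
$$\frac{W_{\rm wire}(M',C)}{W_{\rm pool}(M,MC)}\le\frac{M'}{3M-2-(2M-2)/C}.$$
Letting $C\to\infty$ proves the last statement. Setting $M'=M$ gives the bounds on $\rho$. ∎

The limit exceeds the ratio $2-1/M$ of [5], [6] for unlimited cables and spots. The reason is that the pooled facility gains spots as $C$ grows, and the worst instance fills all of them. The lower bound is already larger than $2-1/M$ at $C=3$.

### C. Infrastructure Requirements

The table evaluates our bounds at the facility sizes used in [1]. Each entry counts the EVSEs needed to reproduce every $(M,MC)$-pooled plan. The entries are worst-case values from the formulas, and typical demand may need far fewer.

| $(M,C)$ | Unlimited cables [5] | $C$ cables, common slot (exact) | $C$ cables, any stays (upper bound) |
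|---|---|---|---|
| $(5,4)$ | 9 | 11 | 14 |
| $(8,4)$ | 15 | 19 | 23 |
| $(15,4)$ | 29 | 36 | 44 |
| $(7,6)$ | 13 | 17 | 22 |

For four-cable EVSEs, bound (3) equals $3M-1$. Lemma 1 then gives $\rho(M,4)\le3-1/M$.

## V. Conclusion

We compared SOMC facilities with pooled facilities that have the same outputs and spots, assuming known requests, a common charging rate, and convex procurement costs. The worst-case welfare ratio is always below $4$, and it tends to $3-2/M$ as the number of cables grows. The sharp upper bound comes from eliminating migration with a random assignment that spreads every set of EVs across the chargers.

Two questions remain open. We have not determined $\rho(M,C)$ for finite $C$, where the lower bound $1+2(1-1/M)(1-1/C)$ may be exact. For reproducing plans with arbitrary stays and arbitrarily many EVs, our bounds for large $C$ leave a gap between $3M-2$ and $4M-2$ EVSEs.
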